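\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{aysep={}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Estimating the order of a fractional birth or death process\\ with unknown rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order $\nu$ of a fractional birth or death process measures its departure from the Markov property, and it is usually estimated under a parametric formula for the rates $\theta_j$. We determine when, and how accurately, $\nu$ can be estimated from one trajectory without such a formula. There is then one unknown rate per observation, and without some restriction on the rates every fractional birth process is a mixture of classical ones. For nondecreasing rates we prove that an order $\nu<1$ is identifiable if and only if infinitely many sojourn times exceed their predecessors. If the first $n$ rates satisfy $\sum\theta_j/\theta_{j+1}\ge N$, where $(\ln n)^4\le N\le n/800$, the minimax error is of exact order $(\ln N)^{2-\nu}\{(\ln(n/N)+\ln\ln N)/N\}^{1/2}$. It is attained by an explicit estimator that does not use $N$. If the logarithms of the rates have total variation $o(\sqrt n)$, we construct an asymptotically normal and efficient estimator. In this case the rates may be non-monotone, time-dependent or random, and the threshold $\sqrt n$ is sharp.
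\end{abstract}

\section{Introduction}

Fractional birth processes \citep{ucs08,op10} and fractional death processes \citep{ops10} arise when the time derivative in the classical forward equations is replaced by a derivative of order $0<\nu\le1$. They are obtained by running the classical process on the clock given by an inverse $\nu$-stable subordinator. The case $\nu=1$ is Markovian, and an estimate below one is read as evidence of memory.

If $\theta_j$ is the rate in state $j$, the times $T_j$ spent in the different states are independent, with
\begin{equation}\label{model}
\Pr\{T_j>t\}=E_{\nu,1}(-\theta_jt^\nu),\qquad E_{\nu,1}(x)=\sum_{k\ge0}\frac{x^k}{\Gamma(\nu k+1)}.
\end{equation}
We denote their joint law by $P_{\nu,\theta}$. Estimators of $\nu$ were given by \cite{cuw10} for constant rates and by \cite{cp12} for linear rates. \cite{cp14} observed that a trajectory supplies just one observation from each of the laws \eqref{model}. They overcame this by regressing $\ln T_j$ on a known function of $j$, which covers linear and geometric rates among others. They closed by asking which forms of the rates are appropriate for such methods.

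The form of the rates matters, because rates can imitate memory. If $\theta_j=\lambda j^\beta$ while the linear model is fitted, the slope estimator converges to $\nu/\beta$. Moreover, the Mittag-Leffler law is a mixture of exponential laws, so $P_{\nu,\theta}$ is exactly the law of a classical birth process with random rates. Similar confounding was recently documented for fractional epidemic equations by \cite{ha26} and for relaxation curves by \cite{nvc26}. For fractional diffusion equations with exact data, on the other hand, the order can be recovered in an unknown medium \citep{jk22}.

We therefore treat all the rates as unknown, and ask when one trajectory still determines $\nu$. Put
\begin{equation}\label{rho}
r_j=\frac{\theta_j}{\theta_{j+1}},\qquad V_n=\sum_{j<n}|\ln r_j|,\qquad
\rho=\rho_\nu(n,N)=(\ln N)^{2-\nu}\sqrt{\frac{\ln(n/N)+\ln\ln N}{N}}.
\end{equation}
Table \ref{t0} gives the answer. For nondecreasing rates it can be read from the data. Call $j$ an \emph{inversion} if $T_{j+1}>T_j$. The series in the table diverges exactly when there are infinitely many inversions, and the expected number of inversions is, up to logarithmic factors, the effective sample size (Theorem \ref{local}).

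\begin{table}[ht]
\centering
\caption{Estimation of $\nu\in(0,1)$ from one trajectory with unknown rates.}\label{t0}
\medskip
\begin{tabular}{|l||l|c|}
\hline
Rates & Result & Theorem\\
\hline\hline
nondecreasing, $\sum r_j\ln(e/r_j)<\infty$ & $\nu$ is not identifiable & \ref{ident}\\
nondecreasing, $\sum r_j\ln(e/r_j)=\infty$ & strongly consistent estimator & \ref{ident}\\
nondecreasing, $\sum_{j<n}r_j\ge N$ & minimax error of exact order $\rho$ & \ref{upper}, \ref{lower}\\
$V_n=o(\sqrt n)$ & efficient estimator at rate $\sqrt n$ & \ref{eff}\\
$V_n\le v_n$, where $v_n/\sqrt n\to\infty$ & rate $\sqrt n$ is impossible & \ref{sharp}\\
\hline
\end{tabular}
\end{table}

This is an incidental parameter problem in the sense of \cite{ns48}. Its closest relatives are the Weibull mixture model \citep{hs84,hon90,ish96} and the estimation of a noise level in deconvolution \citep{bm05}. In those models the nuisance variables are identically distributed, and identification comes from a moment or Fourier condition on their law. Here it comes from the ordering of the rates, which are otherwise unrestricted. Our first estimator uses extreme observations, as does that of \cite{hon90}. The second uses a deconvolution kernel in the sense of \cite{sc90}. The minimax lower bound combines convex duality with complex analysis, a strategy used for other functionals by \cite{pw19}. The efficient estimator removes the unknown scale by local normalization, as \cite{tod15} did for the activity index of a jump process.

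Section 2 collects the properties of the sojourn times that we need. Section 3 contains the estimators, the lower bounds, and the extensions to death processes and to random intensities. Section 4 applies the results to particular models, and Section 5 lists what remains open.

\section{Further properties of the Mittag-Leffler sojourn times}

We fix a compact interval $K\subset(0,1)$ and a $C^\infty$ probability density $b$ supported in $[0,1]$. Unless stated otherwise, $\nu\in K$, and $a\in[a_0,1]$ is a second order, where $a_0=\frac12\min K$. The positive constants $c$ and $C$ may change from line to line. They depend only on $K$ and $b$, as do the constants implied by $\asymp$.

Let $\mathcal E$ be a standard exponential variable, and let $S_\nu$ be independent of it with $\E e^{-sS_\nu}=e^{-s^\nu}$. The representation $T_j\stackrel d=(\mathcal E/\theta_j)^{1/\nu}S_\nu$ \citep[see][]{cp14} gives
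\begin{equation}\label{log}
\ln T_j=\eps_j-\nu^{-1}\ln\theta_j,
\end{equation}
where the $\eps_j$ are independent copies of $\eps=\ln(\mathcal E^{1/\nu}S_\nu)$. Hence
\[
X_j:=\ln(T_j/T_{j+1})=d_j+\eta_j,\qquad d_j=\nu^{-1}\ln(1/r_j),\qquad\eta_j=\eps_j-\eps_{j+1}.
\]
Let $f_\nu$ and $g_\nu$ be the densities of $\eps$ and of the symmetric variable $\eta=\eta_1$, and put $Q(u)=\pi u/\sin\pi u$. Since $\E S_\nu^u=\Gamma(1-u/\nu)/\Gamma(1-u)$, we have
\begin{equation}\label{mgf}
\E e^{u\eps}=\frac{Q(u/\nu)}{\Gamma(1-u)},\qquad M_\nu(u):=\E e^{u\eta}=\frac{Q(u/\nu)^2}{Q(u)},\qquad|\re u|<\nu.
\end{equation}
In particular $\E\eps=-\gamma$, where $\gamma$ is Euler's constant.

The $X_j$ with even $j$ are independent, and so are those with odd $j$. Thus, for any function $\varphi$,
\begin{equation}\label{var}
\Var\sum_j\varphi(X_j)\le2\sum_j\E\varphi(X_j)^2.
\end{equation}
For a density $p$ we write $\|v\|_p^2=\int v^2/p$. By Pinsker's inequality, the total variation distance between two product densities satisfies
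\begin{equation}\label{tv}
\mathrm{TV}\Big(\prod_jp_j,\prod_jp_j'\Big)^2\le\sum_j\|p_j'-p_j\|_{p_j}^2.
\end{equation}

\begin{lem}\label{dens}
We have $f_\nu(y)\asymp e^{-\nu|y|}$ and $g_\nu(y)\asymp(1+|y|)e^{-\nu|y|}$. The function $\ell(\nu,y)=\ln f_\nu(y)$ is smooth, $\partial_\nu\ell=-|y|+O(1)$, and each of its other partial derivatives of positive order is bounded on $K\times\mathbb R$.
\end{lem}

\begin{proof}
Inverting \eqref{mgf}, we get
\[
f_\nu(y)=\frac{\nu}{2\pi i}\int_{\re v=0}e^{-\nu vy}\frac{Q(v)}{\Gamma(1-\nu v)}\,dv.
\]
By Stirling's formula, the fraction and its $\nu$-derivatives decay in vertical strips like $e^{-\pi(1-\nu/2)|\im v|}$, up to powers of $|v|$. For $\pm y\ge0$ we move the contour to $\re v=\pm3/2$, crossing the simple pole at $\pm1$. This shows that $e^{\pm\nu y}f_\nu(y)-\nu/\Gamma(1\mp\nu)$ and each of its derivatives in $(\nu,y)$ are $O(e^{-\nu|y|/4})$. Also $f_\nu>0$, because $\ln\mathcal E$ has a positive density. Hence $e^{\pm\nu y}f_\nu(y)$ is bounded away from zero and infinity on $K\times\{\pm y\ge0\}$, and its derivatives are bounded there. This proves the claims about $f_\nu$ and $\ell$. The claim about $g_\nu$ follows by convolution.
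\end{proof}

Lowering the order has the same effect as randomizing the rates. The factorization in the next lemma is known \citep{koz98}, and the mixing law is that of \cite{lam58}. We need its size when the two orders are close.

\begin{lem}\label{mix}
Let $\nu<a\le1$ and $\delta=a-\nu$. Then $f_\nu=f_a*\zeta$ and $g_\nu=g_a*w$, where
\[
\zeta(z)=\frac{a\sin(\pi\delta/a)}{2\pi\{\cosh\nu z-\cos(\pi\delta/a)\}},\qquad w=\zeta*\zeta
\]
are symmetric probability densities. They satisfy
\begin{gather}
\zeta(z)\le C\delta(1+z^{-2})e^{-\nu|z|},\qquad w(z)\ge c\delta e^{-\nu|z|}\qquad(z\in\mathbb R),\label{wlow}\\
w(z)\le C\delta(1+\delta|z|)e^{-\nu|z|}\qquad(|z|\ge1).\label{wup}
\end{gather}
In particular, both have variance at most $C\delta$.
\end{lem}

\begin{proof}
For $0<\alpha<\pi$ and $|\re u|<\nu$ we have the classical integral
\[
\int_{\mathbb R}\frac{e^{uz}\,dz}{\cosh\nu z+\cos\alpha}=\frac{2\pi\sin(\alpha u/\nu)}{\nu\sin\alpha\,\sin(\pi u/\nu)}.
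\]
With $\alpha=\pi\nu/a$ it gives $\int e^{uz}\zeta(z)\,dz=Q(u/\nu)/Q(u/a)$, and the factorizations follow from \eqref{mgf}. Since $\sin(\pi\delta/a)\asymp\delta$, the formula for $\zeta$ yields the first bound in \eqref{wlow}, and also $\zeta(z)\ge c\delta e^{-\nu|z|}$. Hence $w(z)\ge c\delta e^{-\nu|z|}\int e^{-\nu|t|}\zeta(t)\,dt$, and the last integral is at least $c$ by Jensen's inequality. Finally, for $z\ge1$,
\[
w(z)=2\int_{-\infty}^{z/2}\zeta(t)\zeta(z-t)\,dt\le C\delta e^{-\nu z}\int_{-\infty}^{z/2}e^{\nu t}\zeta(t)\,dt\le C\delta e^{-\nu z}(1+\delta z).\qedhere
\]
\end{proof}

We next construct a function of $X_j$ whose mean is almost zero for every $d_j\ge0$. Put
\[
\kappa_a=\frac a{4-2a},\qquad\tau_a=\frac\pi{2\kappa_a}=\frac{2\pi}a-\pi,\qquad\widehat b(u)=\int e^{uz}b(z)\,dz,
\]
and define the real functions
\begin{align}
h_a(y)&=\frac1{2\pi i}\int_{\re u=0}e^{-uy}\,\frac{\widehat b(u)\,\Gamma(1+u/\kappa_a)}{M_a(u)}\,du,\label{h}\\
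H_a(z)&=\int_0^1\kappa_ae^{\kappa_a(z-t)}\exp\big(-e^{\kappa_a(z-t)}\big)\,b(t)\,dt.\notag
\end{align}
Here $H_a$ is a probability density. Since $se^{-s}\le e^{-s/2}$, it satisfies
\begin{equation}\label{Hsmall}
H_a(z)\le\exp\big(-\tfrac12e^{\kappa_a(z-1)}\big).
\end{equation}
The value of $\kappa_a$ makes the gamma function and $M_a$ in \eqref{h} decay at the same exponential rate. It is the source of the exponent $2-\nu=\nu/(2\kappa_\nu)$ in \eqref{rho}.

\begin{lem}\label{kernel}
\textup{(i)} For every $z$, $\int h_a(z+y)g_a(y)\,dy=H_a(z)$.

\textup{(ii)} For $m=0,1,2$ we have $|\partial_a^mh_a|\le C$ and
\[
\int|\partial_a^mh_a(z+y)|\,g_\nu(y)\,dy\le C(1+z)e^{-\nu z},\qquad z\ge0.
\]

\textup{(iii)} The density $\tilde g_a=g_a*b$ extends analytically to the strip $|\im z|<\tau_a$, where it satisfies $|\tilde g_a(z)|\le Ce^{-3a|\re z|/4}$.
\end{lem}

\begin{proof}
Let $\sigma=(1+\max K)/2$. The function $1/M_a(u)=a^2\sin^2(\pi u/a)/(\pi u\sin\pi u)$ is analytic for $|\re u|<1$. On $0\le\re u\le\sigma$, this function and its first two $a$-derivatives are $O((1+|u|)^Ce^{\tau_a|\im u|})$. By Stirling's formula, $\Gamma(1+u/\kappa_a)$ and its first two $a$-derivatives are $O((1+|u|)^Ce^{-\tau_a|\im u|})$ there. The factor $\widehat b$ decays faster than any power in vertical strips. So \eqref{h} converges absolutely, it may be differentiated twice in $a$, and its contour may be moved to $\re u=\sigma$. This gives $|\partial_a^mh_a(y)|\le C\min(1,e^{-\sigma y})$. By Lemma \ref{dens}, $g_\nu(y-z)\le C(1+z)e^{-\nu z}(1+|y|)e^{\nu y}$ for $z\ge0$. As $\nu<\sigma$, (ii) follows.

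Part (i) follows from Fubini's theorem and Fourier inversion, because $M_a$ is even and $\int e^{uz}H_a(z)\,dz=\widehat b(u)\Gamma(1+u/\kappa_a)$.

For (iii), write $\tilde g_a(z)=(2\pi i)^{-1}\int e^{-uz}M_a(u)\widehat b(u)\,du$ along $\re u=\pm3a/4$. The claim follows since $|M_a(u)|\le C(1+|u|)e^{-\tau_a|\im u|}$ for $|\re u|\le3a/4$.
\end{proof}

The last lemma will show that the doubly exponential decay in \eqref{Hsmall} cannot be improved.

\begin{lem}\label{prop}
Let $\Phi$ be analytic with $|\Phi|\le1$ in the strip $|\im z|<\tau_a$. If $\int_1^2|\Phi(t)|\,dt\le\xi\le1/16$, then
\[
|\Phi(-z)|\le\exp\{-ce^{-\kappa_az}\ln(1/\xi)\},\qquad z\ge0.
\]
\end{lem}

\begin{proof}
Cauchy's estimate gives $|\Phi'|\le1$ on $\mathbb R$, so $|\Phi|\le2\sqrt\xi\le\xi^{1/4}$ on $[1,2]$. Consider the Green potential
\[
U(z)=\int_1^2\ln\left|\frac{e^{\kappa_az}+e^{\kappa_at}}{e^{\kappa_az}-e^{\kappa_at}}\right|dt.
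\]
It is continuous in the strip, harmonic off $[1,2]$, and satisfies $0\le U\le C$. It tends to zero at the boundary of the strip and at infinity. The maximum principle, applied in the strip slit along $[1,2]$, gives $\ln|\Phi|\le-\frac14\ln(1/\xi)\,U/\sup U$. It remains to note that $U(-z)\ge2e^{-\kappa_a(z+2)}$ for $z\ge0$.
\end{proof}

\section{Estimation of the order}

\subsection{Estimation for birth processes with nondecreasing rates}

In this subsection we assume only that $\theta_1\le\theta_2\le\cdots$, so that $d_j\ge0$. The process may be explosive, in which case all the $T_j$ are observed before the explosion.

\subsubsection{Identifiability}

Let $I_n$ be the number of inversions $j<n$, and let $\bar I_n=\E I_n$. Our first estimator is
\[
\tilde\nu_n=\frac{\ln I_n}{U_n},\qquad U_n=\max_{j<n}\ln\frac{T_{j+1}}{T_j},
\]
with $\tilde\nu_n=1$ if $I_n\le1$. By Lemma \ref{dens},
\begin{equation}\label{In}
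\bar I_n=\sum_{j<n}\Pr\{\eta>d_j\}\asymp\sum_{j<n}(1+d_j)r_j\asymp\sum_{j<n}r_j\ln(e/r_j).
\end{equation}
For $\nu=1$ the variable $\eta$ is logistic, and $\bar I_n=\sum_{j<n}r_j/(1+r_j)$ instead.

\begin{thm}\label{ident}
Let $0<\nu\le1$ and let $\theta$ be nondecreasing.

\textup{(a)} If $\bar I_\infty=\infty$, then $I_n\to\infty$ and $\tilde\nu_n\to\nu$ almost surely.

\textup{(b)} If $\bar I_\infty<\infty$, then $I_\infty<\infty$ almost surely. For every $a\in(\nu,1]$, the law $P_{\nu,\theta}$ of the whole trajectory is then absolutely continuous with respect to a mixture of laws $P_{a,\theta'}$ with $\theta'$ nondecreasing.
\end{thm}

In case (b), any estimator that is consistent for all classical birth processes with nondecreasing rates converges to $1$ under $P_{\nu,\theta}$ as well. So no such estimator is consistent at a fractional process for which $\tilde\nu_n$ fails.

\begin{proof}
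(a) For $d,x\ge0$ we have
\[
ce^{-\nu x}\le\frac{\Pr\{\eta>d+x\}}{\Pr\{\eta>d\}}\le C(1+x)e^{-\nu x}.
\]
This follows from Lemma \ref{dens} if $\nu<1$, and from the logistic law if $\nu=1$. A union bound, and the independence of the even or of the odd terms, give
\[
\Pr\{U_n>x\}\le C(1+x)e^{-\nu x}\bar I_n,\qquad\Pr\{U_n\le x\}\le\exp(-ce^{-\nu x}\bar I_n).
\]
Also $\Var I_n\le2\bar I_n$ by \eqref{var}. Hence, once $\bar I_n$ is large,
\begin{equation}\label{pilot}
\tfrac12\bar I_n\le I_n\le2\bar I_n,\qquad|\nu U_n-\ln\bar I_n|\le3\ln\ln\bar I_n
\end{equation}
with probability at least $1-C(\ln\bar I_n)^{-2}$. Let $n_k$ be the first index with $\bar I_n\ge2^k$. By the Borel--Cantelli lemma, \eqref{pilot} holds almost surely at $n_k$ for all large $k$. Both $I_n$ and $U_n$ are nondecreasing, so $\ln I_n\sim k\ln2\sim\nu U_n$ for $n_k\le n\le n_{k+1}$.

(b) The first claim is clear. By Lemma \ref{mix} we may write $\eps_j=\eps_j'+Z_j$, where all the variables are independent, $\eps'_j$ has density $f_a$ and $Z_j$ has density $\zeta$. Define random rates $\theta_j^Z$ by
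\begin{equation}\label{rand}
a^{-1}\ln\theta^Z_j=\nu^{-1}\ln\theta_j-Z_j.
\end{equation}
Then $P_{\nu,\theta}=\E P_{a,\theta^Z}$. Since $g_\nu=g_a*w$ and $g_a$ is symmetric,
\[
\Pr\{\theta^Z_{j+1}<\theta^Z_j\}=\Pr\{Z_{j+1}-Z_j>d_j\}\le2\Pr\{\eta>d_j\}.
\]
These probabilities are summable, so $\theta^Z$ is almost surely nondecreasing from some index on. The sequence $\theta_j'=\min_{i\ge j}\theta^Z_i$ is therefore positive and nondecreasing, and it differs from $\theta^Z$ in finitely many places. All sojourn densities are positive, so $P_{a,\theta^Z}$ and $P_{a,\theta'}$ are equivalent. Hence $P_{\nu,\theta}\ll\E P_{a,\theta'}$.
\end{proof}

\subsubsection{Point estimation}

The estimator $\tilde\nu_n$ converges slowly, and we now use it only to choose a shift. Define
\begin{equation}\label{est}
\widehat x=\left\lceil\frac{\ln(5\ln I_n)}{\kappa_{\min(\tilde\nu_n,1)}}\right\rceil,\qquad
\widehat\nu_n=\sup\Big\{a\in(0,1]:\ \sum_{j<n}h_a(X_j+\widehat x)\le0\Big\},
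\end{equation}
with $\widehat\nu_n=1$ if $I_n\le1$ or if the set is empty. Let $\Theta_n(N)$ be the set of nondecreasing $(\theta_1,\dots,\theta_n)$ with $\sum_{j<n}r_j\ge N$.

\begin{thm}\label{upper}
For every $t>0$,
\[
\limsup_{n\to\infty}\ \sup_{\nu\in K}\ \sup_{(\ln n)^4\le N\le n-1}\ \sup_{\theta\in\Theta_n(N)}P_{\nu,\theta}\big\{|\widehat\nu_n-\nu|>t\rho_\nu(n,N)\big\}\le\frac C{t^2}.
\]
\end{thm}

\begin{proof}
All limits below are uniform in $\nu$, $N$ and $\theta$. As $\rho$ decreases in $N$ for $\ln N\ge4$, we may take $N=\sum_{j<n}r_j$. Put
\begin{equation}\label{B}
B=\ln(n/N)+\ln\ln N\le\ln n\le N^{1/4}.
\end{equation}
By concavity, $\nu\sum_{j<n}r_jd_j\le N\ln(n/N)$. So \eqref{In} gives $cN\le\bar I_n\le CNB$. By \eqref{pilot}, with probability tending to one, $(1-o(1))\ln N\le\ln I_n\le2\ln N$ and $|\tilde\nu_n-\nu|\le C\ln\ln N/\ln N$. On this event $x=\widehat x$ satisfies
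\begin{equation}\label{x}
4\ln N\le e^{\kappa_\nu x}\le20\ln N.
\end{equation}
At most $C$ integers satisfy \eqref{x}. By a union bound, it suffices to prove the theorem with $\widehat x$ replaced by any fixed one of them. Write
\[
F(a)=\sum_{j<n}h_a(X_j+x),\qquad\bar F(a)=\E F(a),\qquad s^2=NBe^{-\nu x}.
\]
Note that $x\le CB$, that $e^{\nu x/2}\asymp(\ln N)^{2-\nu}$, and that $s\ge1$ for large $n$.

We first bound the fluctuations of $F$. By Lemma \ref{kernel}(ii), for $m=0,1,2$,
\begin{equation}\label{mom}
\sum_{j<n}\E|\partial_a^mh_a(X_j+x)|\le C\sum_{j<n}(1+d_j+x)r_je^{-\nu x}\le Cs^2.
\end{equation}
The same bound holds for the squares, since the functions are bounded. Now
\[
\sup_{[a_0,1]}|F-\bar F|\le|F(1)-\bar F(1)|+\int_{a_0}^1|F'(a)-\bar F'(a)|\,da,
\]
so \eqref{var} gives
\begin{equation}\label{fluct}
\E\sup_{[a_0,1]}|F-\bar F|^2\le Cs^2.
\end{equation}

We turn to the mean. Since $\kappa_\nu\le1/2$, \eqref{x} implies $e^{\kappa_\nu(x-1)}\ge2\ln N$. By \eqref{Hsmall},
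\[
H_\nu(d_j+x)\le\exp\{-(1+\kappa_\nu d_j)\ln N\}\le r_j/N.
\]
Lemma \ref{kernel}(i) therefore gives $0\le\bar F(\nu)\le1$. For $a>\nu$, the factorization $g_\nu=g_a*w$ and \eqref{wlow} give
\begin{equation}\label{signal}
\bar F(a)=\sum_{j<n}\int H_a(y)\,w(y-d_j-x)\,dy\ge c(a-\nu)Ne^{-\nu x},
\end{equation}
because $\int H_a(y)e^{-\nu|y|}\,dy\ge c$.

Let $\delta=tse^{\nu x}/N$, so that $\delta\asymp t\rho\to0$. By \eqref{signal}, $\bar F\ge cts$ on $[\nu+\delta,1]$. By \eqref{mom}, $|\bar F''|\le Cs^2$, and by \eqref{B}, $\delta^2s\le Ct^2(\ln N)^4N^{-1/8}\to0$. Thus, for large $n$,
\[
\bar F(\nu-\delta)\le2\bar F(\nu)-\bar F(\nu+\delta)+C\delta^2s^2\le-(ct-3)s.
\]
We may assume that $ct\ge6$, since otherwise the claim is trivial. By \eqref{fluct}, with probability at least $1-C/t^2$ we then have $F(\nu-\delta)<0$ and $F>0$ on $[\nu+\delta,1]$. On this event $|\widehat\nu_n-\nu|\le\delta$.
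\end{proof}

\subsubsection{Lower bounds}

Every factor in $\rho$ is necessary, including the iterated logarithm.

\begin{thm}\label{lower}
There is $c_1>0$ with the following property for all large $n$. Let $\nu\in K$, $(\ln n)^4\le N\le n/800$ and $\delta=c_1\rho_\nu(n,N)$. Then every estimator $\nu'$ based on $T_1,\dots,T_n$ satisfies
\[
\max_{a\in\{\nu,\nu+\delta\}}\ \sup_{\theta\in\Theta_n(N)}P_{a,\theta}\{|\nu'-a|\ge\delta/2\}\ge\frac13.
\]
\end{thm}

\begin{proof}
Let $c_1\le1$; the constants below do not depend on it. Put $a=\nu+\delta$ and
\[
q=\frac{400N}n\le\frac12,\qquad D=2+\frac{\ln(1/q)}\nu,\qquad x=\frac{\ln\ln N}{\kappa_a}.
\]
With $B$ as in \eqref{B}, we have $D+x\asymp B$, $\delta\le(\ln N)^2N^{-3/8}$ and $\delta B\to0$.

Let $G_0$ be the law that is uniform on $[1,2]$ with probability $q$ and equal to $D$ otherwise. Put $p_0=\tilde g_\nu*G_0$. By Lemma \ref{mix}, $p_0=\tilde g_a*(w*G_0)$. We would like to use $G_0$ and $w*G_0$ to generate the gaps $d_j$ under the two orders, but gaps must be nonnegative. So let $\omega$ be the restriction of the density $w*G_0$ to $(-\infty,0)$. The main task is to replace $\omega$ by a function on $[1,2]$.

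\medskip\noindent\emph{Step 1: duality.} We claim that there is a function $\mu$, supported in $[1,2]$, with $|\mu|\le q/8$ and
\begin{equation}\label{claim}
\|\tilde g_a*(\mu-\omega)\|_{p_0}^2\le Cc_1^2/n.
\end{equation}
The functions $\tilde g_a*\mu$, with $\mu$ as described, form a convex set in the Hilbert space with norm $\|\cdot\|_{p_0}$. The distance from $\tilde g_a*\omega$ to this set therefore equals
\begin{equation}\label{dual}
\sup_h\Big\{\int H\omega-\frac q8\int_1^2|H|\Big\},\qquad H(z)=\int h(y)\tilde g_a(y-z)\,dy,
\end{equation}
where $h$ ranges over the real functions with $\int h^2p_0\le1$.

Fix such an $h$. By Lemma \ref{dens}, for real $y$ and $t$,
\[
p_0(y+t)\ge cg_\nu(y+t-D)\ge cg_\nu(y-D)\,e^{-\nu|t|}/(1+|t|).
\]
Lemma \ref{kernel}(iii) and the Cauchy--Schwarz inequality show that $H$ is analytic for $|\im z|<\tau_a$, with
\[
|H(z)|^2\le C\int\frac{e^{-3\nu|t|/2}}{p_0(\re z+t)}\,dt\le\frac C{g_\nu(\re z-D)}.
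\]
In this strip the principal root $R(z)=\{(z-D)^2+4\tau_a^2\}^{1/2}$ is analytic. It satisfies $|R|\ge\tau_a$ and
\[
|\re z-D|\le\re R\le|R|\le|\re z-D|+3\tau_a.
\]
So $|R^{1/2}e^{-\nu R/2}|^2\asymp g_\nu(\re z-D)$, and $\Phi=cHR^{1/2}e^{-\nu R/2}$ is bounded by one for a suitable $c$. Since $e^{-\nu D}\asymp q$,
\begin{equation}\label{HPhi}
|H(-z)|\asymp\frac{e^{\nu z/2}\,|\Phi(-z)|}{\sqrt{q(1+D+z)}},\qquad z\ge-2.
\end{equation}

\medskip\noindent\emph{Step 2: the bound on the distance.} By \eqref{wup} and $\delta D\le1$, we have $\omega(-z)\le Cq\delta(1+\delta z)e^{-\nu z}$ for $z>0$. By \eqref{HPhi}, the expression in braces in \eqref{dual} is at most
\begin{equation}\label{two}
C\delta\sqrt q\int_0^\infty|\Phi(-z)|\frac{(1+\delta z)e^{-\nu z/2}}{\sqrt{D+z}}\,dz-c\sqrt{\frac qD}\int_1^2|\Phi|.
\end{equation}
The first term is at most $C\delta\sqrt{q/D}$. So \eqref{two} is negative unless $\int_1^2|\Phi|\le C\delta\le N^{-1/4}$. In the latter case Lemma \ref{prop} gives $|\Phi(-z)|\le\exp(-ce^{-\kappa_a(z-x)})$. Substitute $z=x+t$, and use $1+\delta z\le2+|t|$ and $D+x\le(D+z)(1+|t|)$. Then \eqref{two} is at most
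\[
C\delta\sqrt{\frac{qe^{-\nu x}}{D+x}}\int_{\mathbb R}(2+|t|)^{3/2}e^{-\nu t/2}\exp(-ce^{-\kappa_at})\,dt\le C\delta\sqrt{\frac{qe^{-\nu x}}B}.
\]
Now $\nu/\kappa_a=2(2-\nu)-4\delta/a$ and $\delta\ln\ln N\to0$, so $e^{-\nu x}\le C(\ln N)^{-2(2-\nu)}$. The squared distance is thus at most $C\delta^2/(n\rho^2)$, which proves \eqref{claim}.

\medskip\noindent\emph{Step 3: the second law of the gaps.} The density $w$ is symmetric with variance $O(\delta)$. Hence, for large $n$, $w*G_0\ge q\int_0^{1/2}w\ge2q/5$ on $[1,2]$. So $w*G_0-\omega+\mu$ is nonnegative and is supported in $[0,\infty)$. Its convolution with $\tilde g_a$ is $p_0+\tilde g_a*(\mu-\omega)$. By \eqref{claim} and the Cauchy--Schwarz inequality, its mass differs from one by at most $Cc_1/\sqrt n$. Normalizing it gives a law $G_1$ on $[0,\infty)$ such that
\begin{equation}\label{p1}
G_1([1,2])\ge q/4,\qquad\|p_1-p_0\|_{p_0}^2\le Cc_1^2/n,\qquad\text{where }p_1=\tilde g_a*G_1.
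\end{equation}

\medskip\noindent\emph{Step 4: two priors on the rates.} Let $\nu_0=\nu$ and $\nu_1=a$. Under prior $i\in\{0,1\}$ the order is $\nu_i$, and
\[
\nu_i^{-1}\ln\theta_{2l-1}=(2l+\xi_l)L,\qquad\nu_i^{-1}\ln\theta_{2l}=(2l+\xi_l)L+\Delta_l.
\]
Here $\xi_l$ is uniform on $[0,1]$, $\Delta_l$ has law $G_i*b$, and all these variables are independent. We let $L\to\infty$ with $n$ fixed. The rates are then nondecreasing with probability tending to one. The number of $l\le n/2$ with $\Delta_l\le3$ is binomial with mean at least $\lfloor n/2\rfloor q/4\ge40N$, and each such $l$ has $r_{2l-1}\ge e^{-3}>1/21$. By Chebyshev's inequality, both priors give $\Theta_n(N)$ probability at least $1-C/N$ when $L$ is large.

The $l$th pair of observations is equivalent to $(\ln T_{2l-1},X_{2l-1})$, and $X_{2l-1}$ has density $p_i$. Shifting a uniform variable of range $L$ by $y$ changes its law by at most $|y|/L$ in total variation. So replacing each $\ln T_{2l-1}$ by $-(2l+\xi_l)L$ changes the law of the data by $O(n/L)$. The new variables are independent of the $X_{2l-1}$, and their law does not depend on $i$. By \eqref{tv} and \eqref{p1}, the laws of the data under the two priors are within $Cc_1+O(n/L)$ in total variation. This is at most $1/4$ if $c_1$ is small and $L$ is large.

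An estimator violating the theorem would give a test between the priors whose two error probabilities sum to at most $2/3+C/N$. For large $n$ this is below $3/4$, a contradiction.
\end{proof}

Theorem \ref{lower} concerns the least favourable rates. The next bound holds at every rate sequence.

\begin{thm}\label{local}
Let $\theta$ be nondecreasing and $0<\delta\le c$. The law of $(T_1,\dots,T_n)$ under $P_{\nu,\theta}$ is within $C\delta\bar I_n^{1/2}$ in total variation of a mixture of laws $P_{\nu+\delta,\theta'}$ with $\theta'$ nondecreasing.
\end{thm}

\begin{proof}
We may assume $\delta^2\bar I_n\le1$. Let $a=\nu+\delta$ and $l_j=\min(d_{j-1},d_j)$, where $d_0=d_n=\infty$. In \eqref{rand}, replace $Z_j$ by $Z_j'=Z_j\mathbf 1\{l_j>2,\ |Z_j|\le l_j-1\}$. Let $p_j$ be the density of $\eps_j'+Z_j'$.

If $l_j\le2$, then $\|p_j-f_\nu\|_{f_\nu}=\|f_a-f_\nu\|_{f_\nu}\le C\delta$ by Lemma \ref{dens}. The same lemma gives $\|f_a(\cdot-z)\|_{f_\nu}\le Ce^{\nu|z|/2}$. So, if $l_j>2$,
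\[
\|p_j-f_\nu\|_{f_\nu}\le\int_{|z|>l_j-1}\|f_a-f_a(\cdot-z)\|_{f_\nu}\,\zeta(z)\,dz\le C\delta e^{-\nu l_j/2}.
\]
Since $\sum_{j\le n}e^{-\nu l_j}\le2\sum_{j<n}r_j\le C\bar I_n$, \eqref{tv} shows that the resulting mixture is within $C\delta\bar I_n^{1/2}$ of $P_{\nu,\theta}$.

The new rates decrease at $j$ only if $Z'_{j+1}-Z'_j>d_j$. Because of the truncation, this forces both $Z_{j+1}=Z'_{j+1}>1$ and $Z_j=Z'_j<-1$. By \eqref{wlow}, its probability is at most $C\delta^2(1+d_j)r_j$. Conditioning the rates to be nondecreasing thus changes the mixture by at most $C\delta^2\bar I_n$.
\end{proof}

Hence no test that is valid for all nondecreasing rates can reject the order $\nu+\delta$ with nontrivial power under $P_{\nu,\theta}$ when $\delta=o(\bar I_n^{-1/2})$. On the other hand, if $N=\sum_{j<n}r_j\ge(\ln n)^4$, then $\bar I_n\le CNB$ gives $\rho\le C(\ln n)^3\bar I_n^{-1/2}$. At each such sequence, $\widehat\nu_n$ is within a logarithmic factor of this limit.

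\subsection{Estimation for rates of moderate variation}

We now drop monotonicity and restrict instead the total variation $V_n$ in \eqref{rho}.

\subsubsection{Point estimation}

With $\ell$ as in Lemma \ref{dens}, and with expectations taken at $y=\eps$, define
\[
\psi_\nu(y)=\partial_\nu\ell(\nu,y)-\frac{\E[\partial_\nu\ell\,\partial_y\ell]}{\E[(\partial_y\ell)^2]}\,\partial_y\ell(\nu,y),\qquad J(\nu)=\E\psi_\nu(\eps)^2.
\]
These are the efficient score and the efficient information for $\nu$ in an identically distributed Mittag-Leffler sample with unknown scale. By Lemma \ref{dens}, $J$ is positive and continuous, and each partial derivative of $\psi_\nu(y)$ of positive order is bounded. A prime on $\psi$ will denote the derivative in $y$. Integration by parts and differentiation under the integral sign give
\begin{equation}\label{score}
\E\psi_\nu(\eps)=0,\qquad\E\psi_\nu'(\eps)=0,\qquad\E\,\partial_\nu\psi_\nu(\eps)=-J(\nu).
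\end{equation}

Cut the sample into consecutive blocks of length $k=k_n=o(n)$. We assume that $k$ divides $n$, as discarding fewer than $k$ observations does not affect the result. Let $e_j$ be $\ln T_j-\gamma$ minus the mean of the $\ln T_i$ in the block of $j$. Let $e_j^0$ be the same residual computed from the $\eps_i$. Put
\[
\Psi(a)=\frac1n\sum_{j\le n}\psi_a(e_j)-m_k(a),\qquad m_k(a)=\E_a\psi_a(e_1^0),
\]
where $\E_a$ is the expectation under order $a$. The function $m_k$ does not involve the rates. As a starting value, let $\check\nu\in[0,1]$ minimize $|M_a(i)-(n-1)^{-1}\sum_{j<n}\cos X_j|$ over $a$, where $M_a(i)=\E_a\cos\eta$ and $M_0(i)=0$. The estimator is
\[
\nu_n^*=\check\nu+\Psi(\check\nu)/J(\check\nu),
\]
with $\nu_n^*=\check\nu$ if $\check\nu\in\{0,1\}$.

\begin{thm}\label{eff}
Let $0<\nu<1$. Suppose that \eqref{log} holds for $j\le n$, where the $\theta_j$ are positive random variables that may depend on $n$ and, in any way, on the $\eps_i$. If $k\to\infty$ and $kV_n/\sqrt n\to0$ in probability, then
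\begin{equation}\label{lin}
\sqrt n\,(\nu_n^*-\nu)=\frac1{J(\nu)\sqrt n}\sum_{j\le n}\psi_\nu(\eps_j)+o_P(1)\ \stackrel d\longrightarrow\ \mathsf N\big(0,1/J(\nu)\big).
\end{equation}
For deterministic rates, $\nu^*_n$ is asymptotically efficient even in the submodel where the numbers $\E\ln T_j$ are known up to a common additive constant.
\end{thm}

If $V_n=O_P(v_n)$ with $v_n=o(\sqrt n)$, one may take $k=\lceil n^{1/4}(1+v_n)^{-1/2}\rceil$. The choice $k=\lceil\ln n\rceil$ works whenever $V_n=O_P(n^\alpha)$ for some $\alpha<1/2$.

\begin{proof}
We have $\sum|\cos X_j-\cos\eta_j|\le V_n/\nu$, and $a\mapsto M_a(i)$ has a positive derivative. So $\check\nu-\nu=O_P(n^{-1/2})$. Next, $\sum_j|e_j-e_j^0|\le kV_n/\nu$ holds pathwise. Since $\psi_a'$ is bounded, replacing $e_j$ by $e_j^0$ changes $\Psi$ by $o_P(n^{-1/2})$, uniformly for $a$ near $\nu$. We make this replacement, after which the rates play no further role.

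In the first block, put $\bar\eps=k^{-1}\sum_{j\le k}(\eps_j+\gamma)$ and
\[
A(a)=\sum_{j\le k}\{\psi_a(\eps_j-\bar\eps)-\psi_a(\eps_j)\}.
\]
Taylor's formula gives
\[
|A(a)|\le|\bar\eps|\,\Big|\sum_{j\le k}\psi_a'(\eps_j)\Big|+Ck\bar\eps^2,\qquad|\partial_aA(a)|\le Ck|\bar\eps|.
\]
Under order $a$, both $\eps_j+\gamma$ and $\psi_a'(\eps_j)$ are centred and have bounded fourth moments. Hence $\E_aA(a)^2\le C$. By \eqref{score}, $km_k(a)=\E_aA(a)$. The $n/k$ blocks are independent, so
\begin{equation}\label{Psi}
\sqrt n\,\Psi(\nu)=n^{-1/2}\sum_{j\le n}\psi_\nu(\eps_j)+O_P(k^{-1/2}).
\end{equation}
By the Cauchy--Schwarz inequality,
\[
km_k'(a)=\E_a\partial_aA(a)+\E_a\Big[A(a)\sum_{j\le k}\partial_a\ell(a,\eps_j)\Big]=O(\sqrt k).
\]
Therefore, uniformly for $a$ between $\nu$ and $\check\nu$,
\[
\Psi'(a)=\frac1n\sum_{j\le n}\partial_\nu\psi_\nu(\eps_j)+O(|a-\nu|)+O_P(k^{-1/2})=-J(\nu)+o_P(1).
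\]
Together with \eqref{Psi} and the mean value theorem, this proves \eqref{lin}.

The submodel in the last claim has order $a$ and rates $e^{am}\theta_j^{a/\nu}$, where $m\in\mathbb R$. In it, the variables $\ln T_j+\nu^{-1}\ln\theta_j$ are independent with common density $f_a(\cdot+m)$. By Lemma \ref{dens}, this family is differentiable in quadratic mean with nonsingular information. Its efficient influence function for $a$ at $(\nu,0)$ is $\psi_\nu/J(\nu)$. An estimator with the expansion \eqref{lin} is then regular, and it attains the bound of the convolution theorem \citep[Theorem 8.8 and Lemma 8.14]{vdv98}.
\end{proof}

Thus, asymptotically, nothing is gained by knowing that $\theta_j=\lambda j^\beta$ for some unknown $\lambda$ and $\beta$. The estimator also improves on the residual-based estimator of \cite{cp14}, whose asymptotic variance is $\nu^2(32-20\nu^2-\nu^4)/40$. That variance is $\E\varphi(\eps)^2$, where $\varphi(y)=\{(y+\gamma)^2-\Var\eps\}/\partial_\nu\Var\eps$. We have $\E[\varphi\psi_\nu]=1$, and $\varphi$ is quadratic while $\psi_\nu$ is Lipschitz. The Cauchy--Schwarz inequality therefore gives $\E\varphi^2>1/J(\nu)$ for every $\nu\in(0,1)$.

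The order of the bound on $V_n$ cannot be increased.

\begin{thm}\label{sharp}
Let $v_n/\sqrt n\to\infty$. For every $t\ge1$ and every sequence of estimators $\nu_n'$,
\[
\liminf_{n\to\infty}\ \max_{a\in\{\nu,\nu+2t/\sqrt n\}}\ \sup_{\theta:\,V_n\le v_n}P_{a,\theta}\{\sqrt n\,|\nu_n'-a|\ge t\}\ge\frac13.
\]
\end{thm}

\begin{proof}
Let $\delta=2t/\sqrt n$ and $a=\nu+\delta$, and fix $l\in(0,1)$. We compare order $\nu$ and rates $\theta_j=1$ with order $a$ and rates $e^{-aZ_j'}$. Here $Z'_j=Z_j\mathbf 1\{|Z_j|>l\}$, and the $Z_j$ are independent with density $\zeta$. In the second model the $\ln T_j$ are independent with a common density $p$. By Lemma \ref{dens}, $|f_a''(y-z)|\le Cf_\nu(y)$ for $|z|\le1$. The symmetry of $\zeta$ and \eqref{wlow} then give
\[
|p(y)-f_\nu(y)|=\Big|\int_{-l}^l\{f_a(y)-f_a(y-z)\}\zeta(z)\,dz\Big|\le C\delta l\,f_\nu(y).
\]
By \eqref{tv}, the two laws of the data are within $Ctl$ in total variation, and we choose $l$ so that this is at most $1/4$. In the second model $\E V_n\le Cn\delta\ln(e/l)=o(v_n)$, so $V_n\le v_n$ with probability tending to one. We conclude as in Theorem \ref{lower}.
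\end{proof}

\subsubsection{Interval estimation}

Theorem \ref{eff} and the continuity of $J$ give intervals that need no model for the rates.

\begin{cor}\label{ci}
Under the assumptions of Theorem \ref{eff}, the interval
\[
\nu_n^*\pm z_{\alpha/2}\{nJ(\nu_n^*)\}^{-1/2}
\]
covers $\nu$ with probability tending to $1-\alpha$. Here $z_{\alpha/2}$ is the upper $\alpha/2$ point of the standard normal law.
\end{cor}

\subsection{Some extensions}

For a fractional death process started from $n$ individuals, let $T_j$ be the time spent at size $j$ and let $\theta_j$ be the death rate there. Then \eqref{model} holds for $j\le n$, and Theorems \ref{upper}--\ref{sharp} apply without change. If the death rate decreases with the size, as in the sublinear process, the states are numbered in the order in which they are visited.

Since Theorem \ref{eff} allows the rates to depend on the noise, the underlying process need not be Markovian or homogeneous in time.

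\begin{cor}\label{gen}
Let $0=u_0<u_1<\dots<u_n<\infty$, where $u_1,\dots,u_n$ are the first points of a point process whose stochastic intensity $\Lambda$ is positive on $(0,u_n]$. Run this process on an independent inverse $\nu$-stable clock, $0<\nu<1$, and let $T_1,\dots,T_n$ be the observed inter-event times. Suppose that $k\to\infty$ and that the total variation of $\ln\Lambda$ on $(0,u_n]$ is $o_P(\sqrt n/k)$. Then \eqref{lin} and Corollary \ref{ci} hold.
\end{cor}

\begin{proof}
Continue the process after $u_n$ as a unit Poisson process. By the time-rescaling theorem \citep[Section 7.4]{dvj03}, the integrals $\mathcal E_j=\int_{u_{j-1}}^{u_j}\Lambda(u)\,du$ are independent standard exponential variables. Let $\theta_j=\mathcal E_j/(u_j-u_{j-1})$, which is the mean of $\Lambda$ over the $j$th gap. The time $T_j$ is the increment of the stable subordinator over this gap. So $T_j=(\mathcal E_j/\theta_j)^{1/\nu}S_j$, where the $S_j$ are independent copies of $S_\nu$, independent of the point process. This is \eqref{log}. Finally, $|\ln r_j|$ is at most the oscillation of $\ln\Lambda$ on $(u_{j-1},u_{j+1}]$, so $V_n$ is at most twice its total variation.
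\end{proof}

\section{Application}

\emph{Example 1: polynomial rates.} The Yule process and the linear and sublinear death processes have $V_n=O(\ln n)$. So do the rates $\lambda j^\beta$, the coalescent rates $\lambda j(j+1)/2$, and the rates $\lambda j(n+1-j)$ of a simple epidemic. The same estimator $\nu_n^*$, with $k=\lceil\ln n\rceil$, and the same confidence interval serve for all of them.

\medskip\noindent\emph{Example 2: geometric rates.} Suppose that the rates are nondecreasing and that $\theta_n/\theta_1\le\lambda^{n-1}$. By the inequality of arithmetic and geometric means, $\sum_{j<n}r_j\ge(n-1)/\lambda$. Hence
\[
\widehat\nu_n-\nu=O_P\Big((\ln n)^{2-\nu}\sqrt{\ln\ln n/n}\Big),
\]
however irregular the growth is.

\medskip\noindent\emph{Example 3: factorial rates.} Let $\theta_j=(j!)^\beta$ and $\nu<1$. If $0<\beta<1$, the error of $\widehat\nu_n$ is $O_P((\ln n)^{5/2-\nu}n^{-(1-\beta)/2})$. If $\beta=1$, the order is still identifiable, and if $\beta>1$ it is not. More finely, if $\theta_{j+1}/\theta_j\sim j(\ln j)^\alpha$, the order is identifiable exactly when $\alpha\le2$.

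\medskip\noindent\emph{Example 4: reconstructed phylogenies.} \cite{cp14} fitted a fractional Yule process to the branching times of a salamander phylogeny. Such a tree omits extinct and unsampled species. Consider a birth--death tree with time-dependent rates and independent sampling of its tips. Given its age $u_*$ and its $n+1$ sampled tips, its branching times are an ordered sample from some density $p$ on $[0,u_*]$ \citep{ls13}. Suppose that $p$ has bounded variation and is bounded away from zero. On $(u_{j-1},u_j]$ the intensity is
\[
\Lambda(u)=(n-j+1)\,p(u)\Big/\int_u^{u_*}p.
\]
Since $\int_{u_n}^{u_*}p$ is the minimum of $n$ uniform variables, $\ln\Lambda$ has total variation $O_P(\ln n)$. If this tree is run on an independent fractional clock, Corollary \ref{gen} applies. The order is then estimated with asymptotic variance $1/J(\nu)$, without knowledge of the speciation rate, the extinction rate or the sampling fraction. Here the age $u_*$ is fixed before the time change.

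\section{Concluding remarks}

The order of a fractional birth or death process can be estimated from one trajectory without a formula for the rates. For nondecreasing rates, the inversions of the sojourn times decide whether this is possible, and \eqref{est} attains the minimax rate. For rates of moderate variation, the order can be estimated as precisely as from an identically distributed sample of unknown scale.

Some questions remain. The exact rate $\rho$ is proved for the classes $\Theta_n(N)$. For the smaller class in which all the ratios $\theta_{j+1}/\theta_j$ lie in a fixed interval $[1,\lambda]$, we know only that the minimax rate lies between $n^{-1/2}$ and the rate of Example 2. We also do not know how far beyond $V_n=o(\sqrt n)$ efficiency persists when the rates are monotone. Theorem \ref{ident} includes $\nu=1$, but the rates of convergence are established only for $\nu<1$. Finally, the accuracy statements are asymptotic, and the behaviour of the estimators in small samples has not been studied.

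\end{document}
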